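# Consistency and Inconsistency of the Subsampling-Based Modified Bayesian Information Criterion for Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing the number of communities in a large network is expensive, and subsampling is a natural way to lower the cost. Deng, Huang, Chang and Zhang (2023) proposed a criterion, the SM-BIC, that uses only the node pairs meeting $n$ of the $N$ nodes. Their main result asserts that it is consistent. However, this result cannot be proved as stated: we show that it is false in every model satisfying its hypotheses with $n=o(N)$. We then give short, self-contained proofs of what is true. First, the under-fitting half holds at full strength, and under a weaker condition on $n$. Second, an over-fitted model can gain a log-likelihood of order $N$ rather than $\log N$, and it cannot gain more. Third, the asserted conclusion holds under the original hypotheses once the penalty term $n\log K$ is replaced by $NK\log K$. The proof of this corrected theorem uses one moment bound and the triangle inequality, and it also covers the degree-corrected model.

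## 1. Introduction

The stochastic block model (SBM) [7] and its degree-corrected version (DCSBM) [10] are standard descriptions of networks with communities. Fitting either model requires the number of communities $K_0$, which usually has to be estimated.

Several penalized likelihoods have been studied for this purpose when the whole network is observed. Specifically, Wang and Bickel [14] penalize the marginal likelihood, and Cerqueira and Leonardi [3] penalize an integrated likelihood. Hu et al. [8] and Cerqueira and Baptistão [2] maximize over the labels and use penalties linear in $N$. The usual treatment of under-fitting relies on a lemma of [14], according to which the best model with $K_0-1$ blocks merges two true communities. Recently, Cerqueira, Leonardi and Matias [4] reported that the convexity claim behind this lemma is erroneous, and they repaired the under-fitting argument for fully observed networks.

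For very large networks, Deng et al. [6] proposed the subsampling-based modified Bayesian information criterion (SM-BIC), denoted by $\ell(K)$. Let $\ell^*(K_0)$ be its value at the true parameters, and let $L_{K,K_0}$ be the maximized log-likelihood ratio of a $K$-block model against the truth. With network density $\rho$ and $M$ observed pairs, their Theorems 1–3 assert that

- **(D1)** $L_{K,K_0}=-\Omega_P(\rho M)$ for $K<K_0$;
- **(D2)** $L_{K_0,K_0}=O_P(\rho)$;
- **(D3)** $L_{K,K_0}=O_P(\log N)$ for $K>K_0$.

From these they deduce their main result, Corollary 1:

- **(D)** $P\{\ell(K)>\ell^*(K_0)\}\to0$ for every $K\ne K_0$.

All references to [6] concern the arXiv version of April 2023. We have not compared its statements with those of the later journal version.

This work does not prove (D) at full strength, because **(D) is false, as are (D2) and (D3)**. We disprove these three statements, prove (D1) at full strength, and prove (D) with a corrected penalty whose order in $N$ cannot be lowered.

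The tools for the upper bounds are known. Listing the possible values of a maximum likelihood estimator is the method of types [5]. It is applied to SBM over-fitting in [4], and our Theorem 3 is essentially that argument. Markov's inequality for the square root of a likelihood ratio is classical; see [1], and [15] for block models. The closest use of it that we know is by van Waaij and Kleijn [13], who select the number of classes in a planted model with two known edge probabilities. The nearest-centre argument in Lemma 2 is borrowed from the analysis of spectral clustering [11, 12]. Our contribution is the combination of these tools and the lower bound in Theorem 4.

To summarize, the proof of the corrected theorem is simpler than the earlier arguments in three respects. First, it never identifies the best under-fitted model, so it needs no merging lemma and no limiting likelihood. Second, it needs no uniform concentration of block counts, no division into near and far labelings, and no Taylor expansion. Third, one argument treats every $K<K_0$ and both models.

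Section 2 defines the criterion, and Section 3 states the results. Section 4 gives explicit counterexamples, and Section 5 discusses what remains open. All proofs are in the appendices.

## 2. The subsampling-based criterion for block models

### 2.1. Preliminaries

Let $g^*\in[K_0]^N$ be the true label vector, with communities $V_a=\{i:g_i^*=a\}$ of sizes $N_a$. Under the SBM, the entries $A_{ij}=A_{ji}$, $i<j$, are independent Bernoulli variables with means $p_{ij}=B^*_{g_i^*g_j^*}\in(0,1)$.

A set $\mathcal S$ of $n$ nodes is drawn uniformly, independently of $A$. Let $E$ be the set of unordered pairs that meet $\mathcal S$, so that $M=|E|=Nn-n(n+1)/2$. The data are $A^{\mathcal S}=(A_e)_{e\in E}$.

The integers $K_0$ and $K$ are fixed, and $d_K=K(K+1)/2$. We write "w.h.p." for "with probability tending to one as $N\to\infty$".

### 2.2. The criterion

Let $\mathbb B_K$ be the set of symmetric matrices in $[0,1]^{K\times K}$. Allowing the endpoints $0$ and $1$, with $0^0=1$, changes no supremum below. For $g\in[K]^N$ and $B\in\mathbb B_K$, put $q_{ij}=B_{g_ig_j}$ and
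$$f(A^{\mathcal S}\mid g,B)=\prod_{e\in E}q_e^{A_e}(1-q_e)^{1-A_e}.$$
Given a nonempty candidate set $\mathcal C_K\subseteq[K]^N$, which may depend on the data, define
$$\ell(K)=\max_{g\in\mathcal C_K}\max_{B\in\mathbb B_K}\log f(A^{\mathcal S}\mid g,B)-\mathrm{pen}(K),\qquad \mathrm{pen}(K)=n\log K+\frac{d_K}{2}\log M. \tag{2.1}$$

The SM-BIC of [6, (2.4)] takes $\mathcal C_K$ to be the *voting set* $\mathcal C(A^{\mathcal S},K)$. This set is obtained by extending each of the $K^n$ labelings of $\mathcal S$ through the rule
$$g_i\in\operatorname*{argmax}_{k\in[K]}\sum_{j\in\mathcal S}A_{ij}\,\mathbb I(g_j=k),\qquad i\notin\mathcal S. \tag{2.2}$$
Our results hold for every way of breaking ties.

Let $\ell^*(K_0)=\log f(A^{\mathcal S}\mid g^*,B^*)-\mathrm{pen}(K_0)$, and put
$$\Lambda(g,B)=\log\frac{f(A^{\mathcal S}\mid g,B)}{f(A^{\mathcal S}\mid g^*,B^*)},\qquad \Lambda(g)=\max_{B\in\mathbb B_K}\Lambda(g,B),\qquad L_{K,K_0}=\max_{g\in\mathcal C_K}\Lambda(g).$$
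Then
$$\ell(K)-\ell^*(K_0)=L_{K,K_0}-\{\mathrm{pen}(K)-\mathrm{pen}(K_0)\}. \tag{2.3}$$

### 2.3. Extension to the degree-corrected model

Under the DCSBM, the edge means are $p_{ij}=\psi_i\psi_jB^*_{g_i^*g_j^*}\le1$, where $\psi_i>0$ and $\sum_{i\in V_a}\psi_i=N_a$. As in the theory of [6], $\psi$ is known, and $f$ is the Poisson likelihood with means $q_{ij}=\psi_i\psi_jB_{g_ig_j}$. The data themselves may be Bernoulli or Poisson. All other definitions are unchanged.

Under the SBM we set $\psi\equiv1$. Every statement below covers both likelihoods.

## 3. Theoretical properties

### 3.1. Assumptions and subsample size

The following conditions are in force throughout.

- **(A1)** (Density) $B^*=\rho\widetilde B$ with $\rho=\rho_N\to0$. The symmetric matrix $\widetilde B$ is fixed, has entries in $(0,1]$, and satisfies $\widetilde B_{aa}>\widetilde B_{ab}$ for $a\ne b$.
- **(A2)** (Balance) $\min_aN_a\ge cN$ for a constant $c>0$.
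- **(A3)** (Subsample size) $n\rho\to\infty$.

Deng et al. assume (A1), (A2), $N\rho/\log N\to\infty$ and $n=\Omega(\log N/\rho)$. Their hypotheses therefore imply ours. Their recommended subsample size, of order $\log N/\rho$, satisfies $n=o(N)$.

We first record that the subsample represents each community. Let $w_a=\sum_{j\in\mathcal S\cap V_a}\psi_j$ and $\psi_{\max}=\max_i\psi_i$.

**Proposition 1 (Typical subsamples).** *Suppose that $K_0\ge2$ or $\psi\equiv1$. Then $\delta_N=(\psi_{\max}/n)^{1/4}\to0$, and w.h.p. $|w_a-nN_a/N|\le\delta_Nn$ for all $a$.*

The proof is in Appendix B.1. We call $\mathcal S$ *typical* when these inequalities hold.

### 3.2. Consistency and inconsistency of the SM-BIC

By (2.3), it suffices to study $L_{K,K_0}$. We do so in three cases.

**Case 1: Under-fitting.**

**Theorem 1 (Loss under under-fitting).** *There is a constant $c_1>0$ such that, for $K<K_0$ and any candidate set, $L_{K,K_0}\le-c_1\rho Nn$ w.h.p.*

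The proof is in Appendix B.2. Since $M\le Nn$, this contains (D1) and its DCSBM analogue. The penalty in (2.1) is $O(N)=o(\rho Nn)$, so (D) holds as stated for $K<K_0$.

**Case 2: Correct fitting.**

**Theorem 2 (The ratio at the true order).** *Let $\psi\equiv1$, and let the candidate set be arbitrary.*

1. *For every $\varepsilon>0$, $L_{K_0,K_0}\le\varepsilon N$ w.h.p.*
2. *There is a constant $C_0$ such that, if $n\rho\ge C_0\log N$ and $g^*\in\mathcal C_{K_0}$ w.h.p., then $2L_{K_0,K_0}$ converges in distribution to $\chi^2_{d_{K_0}}$.*

The proof is in Appendix B.3. Part 2 is a subsampled version of the Wilks theorem of Hu et al. [8]. When $K_0=1$, the condition $g^*\in\mathcal C_1$ is automatic, so (D2) and its DCSBM analogue [6, Theorem 4] fail. The argument in [6] takes the estimation error of $B^*_{ab}$ to be of order $\rho M^{-1/2}$, whereas its order is $(\rho/M)^{1/2}$.

**Case 3: Over-fitting.**

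**Theorem 3 (Upper bound under over-fitting).** *Suppose that $\mathcal C_K\subseteq\mathcal G\subseteq[K]^N$, where $\mathcal G$ is independent of $A^{\mathcal S}$ given $\mathcal S$. Then w.h.p.*
$$L_{K,K_0}\le\log|\mathcal G|+(d_K+1)\log(M+1).$$
*In particular, $L_{K,K_0}\le N\log K+O(\log N)$ w.h.p. for any candidate set.*

The proof is in Appendix B.4. The voting set has only $K^n$ elements, but it depends on the data and cannot serve as $\mathcal G$. In fact, it attains the order $N$.

To state this, call positive integers $(k_1,\dots,k_{K_0})$, possibly depending on $N$, *admissible* if there is a constant $\eta>0$ such that, for all large $N$,
$$\frac{N_a\widetilde B_{aa}}{k_a}\ge(1+\eta)\frac{N_b\widetilde B_{ab}}{k_b}\qquad\text{for all }a\ne b. \tag{3.1}$$
The meaning is that, if each $\mathcal S\cap V_a$ is cut into $k_a$ equal cells, a node expects the most votes from the cells of its own community.

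**Theorem 4 (Lower bound under over-fitting).** *Let $\psi\equiv1$ and $n=o(N)$, and use the voting set.*

1. *If an admissible vector satisfies $K_0<\sum_ak_a\le K$, then $L_{K,K_0}\ge c_2N$ w.h.p. for some constant $c_2>0$.*
2. *There is a constant $K_1>K_0$, depending only on $c$ and $\widetilde B$, such that a vector of this kind exists for every $K\ge K_1$.*

The proof is in Appendix B.5. Intuitively, when a community is cut into cells, each unselected node joins the cell to which it happens to have the most edges. This raises the log-likelihood by a constant per node, and there are order $N$ such nodes.

Theorem 4 contradicts (D3). The faulty step is Step 2.1 of [6, Appendix C.3]. It differentiates with respect to the block pair counts and concludes that the fitted probabilities agree on all sub-blocks of a true block. However, these counts are fixed by the labeling, and each fitted probability is the edge density of its own sub-block.

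**Corollary 1 (Inconsistency of the SM-BIC).** *In the setting of Theorem 4, let $K$ be as in part 1; any $K\ge K_1$ will do. Then*
$$P\{\ell(K)>\ell^*(K_0)\}\to1\qquad\text{and}\qquad P\{\ell(K)>\ell(K_0)\}\to1.$$
*The same holds for every penalty with $\mathrm{pen}(K)-\mathrm{pen}(K_0)=o(N)$.*

Thus either the penalty or the candidate set has to change. Define $\widetilde\ell$ and $\widetilde\ell^*$ in the same way as $\ell$ and $\ell^*$, but with
$$\widetilde{\mathrm{pen}}(K)=NK\log K+\frac{d_K}{2}\log M.$$
This penalty has no tuning parameter, and it has the same order in $N$ as those of [2, 8].

**Corollary 2 (Corrected consistency for the SBM and DCSBM).** *Let $K\ne K_0$.*

1. *For any candidate set, including the voting set, $\widetilde\ell(K)\le\widetilde\ell^*(K_0)-N/2$ w.h.p. In particular, (D) holds for $\widetilde\ell$.*
2. *Suppose that $n=\Omega(\log N/\rho)$, that $\mathcal C_K$ is independent of $A^{\mathcal S}$ given $\mathcal S$, and that $\log|\mathcal C_K|=o(n)$. Then (D) holds with the original penalty.*
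3. *Fix $K_{\max}\ge K_0$. The maximizer of $\widetilde\ell$ over $[K_{\max}]$ equals $K_0$ w.h.p. if $g^*\in\mathcal C_{K_0}$ w.h.p. The same is true for the voting sets if $\psi\equiv1$ and $(1,\dots,1)$ is admissible.*

Both corollaries are proved in Appendix B.6. Part 1 of Corollary 2 is the corrected main theorem. Its proof uses only Proposition 1, Lemmas 1 and 2, and Theorems 1 and 3.

## 4. Examples

In both examples, $\rho=N^{-1/2}$ and $n=\lceil\zeta N^{1/2}\log N\rceil$ for a constant $\zeta>0$. These choices satisfy the rate conditions of [6].

**Example 1 (One community).** Let $K_0=1$. Condition (3.1) is empty, so $k_1=2$ is admissible. On an Erdős–Rényi graph, the SM-BIC therefore prefers two blocks to one w.h.p.

**Example 2 (Balanced communities).** Let $K_0\ge2$ and $N_a/N\to1/K_0$. Let $\widetilde B_{aa}=\theta$ and $\widetilde B_{ab}=\beta\theta$ for $a\ne b$, where $0<\theta\le1$ and $0<\beta<1/2$. Then $(2,1,\dots,1)$ is admissible, so $\ell(K)>\ell(K_0)$ w.h.p. for every $K>K_0$. This includes the design of [6, Example 1], where $\beta=0.15$.

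These examples do not contradict the simulations in [6]. Those evaluate one spectral labeling for each $K$, whereas (D1)–(D3) and (D) concern the maximum over the voting set.

## 5. Concluding remarks

Subsampling leaves an under-fitting loss of at least order $\rho Nn$, while the over-fitting gain can remain of order $N$. Condition (A3) separates these two orders, and a penalty linear in $N$ is both sufficient and necessary for (D) when $n=o(N)$.

Two questions are left open. First, Theorems 1 and 3 apply to a single spectral labeling, but Theorem 4 does not. We make no claim about whether the spectral algorithm of [6] over-fits with the original penalty. Second, as in the theory of [6], we have taken $\psi$ to be known and $K_0$ to be fixed.

## Appendix A. Notation and lemmas

### A.1. Notation

Write $P_{\mathcal S}$ and $\mathbb E_{\mathcal S}$ for probability and expectation given $\mathcal S$. Estimates made for a typical $\mathcal S$ are uniform over such sets.

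We have $\Lambda(g,B)=\sum_{e\in E}\log r_e$, where
$$r_e=\Big(\frac{q_e}{p_e}\Big)^{A_e}\Big(\frac{1-q_e}{1-p_e}\Big)^{1-A_e}\qquad\text{or}\qquad r_e=\Big(\frac{q_e}{p_e}\Big)^{A_e}\exp(p_e-q_e)$$
for the Bernoulli and Poisson likelihoods, respectively. Define
$$H(g)=\min_{B\in\mathbb B_K}\sum_{e\in E}(\sqrt{p_e}-\sqrt{q_e})^2,\qquad b_0=\min_{a,b}\widetilde B_{ab},\qquad \kappa=\frac c{32}\min_{a\ne b}\big(\widetilde B_{aa}^{1/2}-\widetilde B_{ab}^{1/2}\big)^2.$$
The constant $\kappa>0$ is used only when $K_0\ge2$.

Finally, let $\mathcal A=\{\sum_{e\in E}A_e\le M\}$. This event always holds for Bernoulli data. In general, each pair lies in $E$ with probability $M/\binom N2$, and $\sum_{i<j}p_{ij}\le\rho N^2/2$. Markov's inequality therefore gives $P(\mathcal A^c)\le2\rho\to0$.

### A.2. Three lemmas

**Lemma 1 (Moment bound).** *For every $\mathcal S$ and every fixed $g\in[K]^N$,*
$$\mathbb E_{\mathcal S}\big[e^{\Lambda(g)}\mathbb I_{\mathcal A}\big]\le(M+1)^{d_K},\qquad \mathbb E_{\mathcal S}\big[e^{\Lambda(g)/2}\mathbb I_{\mathcal A}\big]\le(M+1)^{d_K}e^{-H(g)/2}.$$

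*Proof.* **Step 1.** Fix $B$, consider one pair, and drop its subscript. We claim that
$$\mathbb E r\le1,\qquad \mathbb E\sqrt r\le\exp\{-(\sqrt p-\sqrt q)^2/2\}.$$
For the Bernoulli likelihood, $\mathbb Er=1$ and
$$\mathbb E\sqrt r=\sqrt{pq}+\sqrt{(1-p)(1-q)}\le\sqrt{pq}+1-\frac{p+q}2=1-\frac{(\sqrt p-\sqrt q)^2}2.$$
For the Poisson likelihood, use $\mathbb Ez^A\le e^{p(z-1)}$, which holds for $z\ge0$ and both kinds of data. The choices $z=q/p$ and $z=\sqrt{q/p}$ give the claim.

By independence, $\mathbb E_{\mathcal S}e^{\Lambda(g,B)}\le1$ and $\mathbb E_{\mathcal S}e^{\Lambda(g,B)/2}\le e^{-H(g)/2}$.

**Step 2.** Let $o_{kl}$ and $n_{kl}$ be the sums of $A_{ij}$ and of $\psi_i\psi_j$ over the pairs in $E$ with labels $\{k,l\}$. The likelihood is maximized at $B_{kl}=\min(1,o_{kl}/n_{kl})$, where we take $B_{kl}=0$ for an empty block.

Given $\mathcal S$ and $g$, each $n_{kl}$ is fixed, and on $\mathcal A$ each $o_{kl}$ lies in $\{0,\dots,M\}$. Hence the maximizer belongs to a non-random list of at most $(M+1)^{d_K}$ matrices. Bound the maximum by the sum over this list and apply Step 1. ∎

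**Lemma 2 (Separation).** *Let $K_0\ge2$, let $N$ be large, and let $\mathcal S$ be typical. For every $g\in[K]^N$ there is a map $\tau:[K]\to[K_0]$ such that*
$$H(g)\ge\kappa n\rho\sum_{i=1}^N\psi_i\,\mathbb I\{\tau(g_i)\ne g_i^*\}.$$

*Proof.* Let $B$ attain $H(g)$. The entries of $B^*$ are at most $\rho$, so truncating those of $B$ at $\rho$ does not increase the sum. We may thus assume $B_{kl}\le\rho$. Define vectors in $\mathbb R^{\mathcal S}$ by
$$u_a=\Big(\sqrt{\psi_jB^*_{ag_j^*}}\Big)_{j\in\mathcal S},\qquad v_k=\Big(\sqrt{\psi_jB_{kg_j}}\Big)_{j\in\mathcal S}.$$
Since $w_a\ge cn/2$, the coordinates in $\mathcal S\cap V_a$ alone give $\|u_a-u_b\|^2\ge16\kappa n\rho$ for $a\ne b$.

Let $u_{\tau(k)}$ be nearest to $v_k$ among $u_1,\dots,u_{K_0}$. For $a\ne\tau(k)$, the triangle inequality gives $\|u_a-u_{\tau(k)}\|\le2\|u_a-v_k\|$, and so $\|u_a-v_k\|^2\ge4\kappa n\rho$. Consequently, if $\tau(g_i)\ne g_i^*$, then
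$$\sum_{j\in\mathcal S\setminus\{i\}}(\sqrt{p_{ij}}-\sqrt{q_{ij}})^2\ge\psi_i\big(\|u_{g_i^*}-v_{g_i}\|^2-\psi_i\rho\big)\ge2\kappa n\rho\,\psi_i.$$
Here $\psi_i\rho$ bounds the contribution of the omitted coordinate $j=i$, and the last step uses $\psi_{\max}=o(n)$. Summing over these $i$ counts each pair in $E$ at most twice. ∎

The last lemma is needed only for Theorem 4 and part 3 of Corollary 2. Let $\psi\equiv1$, let $\mathcal S$ be typical, and let $(k_a)$ be admissible with $\sum_ak_a\le K$. Without looking at $A$, cut each $\mathcal S\cap V_a$ into $k_a$ cells whose sizes differ by at most one, and give the cells distinct labels in $[K]$.

Let $g$ be the extension (2.2) of this labeling. Let $\bar g$ be the extension in which each $i\notin\mathcal S$ chooses a most-voted cell *of its own community*, with $\bar g_i=g_i$ whenever $g_i$ is such a cell.

**Lemma 3 (Voting errors are negligible).** *Given $\mathcal S$, let $B\in\mathbb B_K$ be non-random with entries in $[b_0\rho,2\rho]$. Then $\mathbb E_{\mathcal S}|\Lambda(g,B)-\Lambda(\bar g,B)|=o(N)$.*

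*Proof.* **Step 1.** Let $i\in V_a\setminus\mathcal S$, and put $\mu=n\rho N_a\widetilde B_{aa}/(Nk_a)$. Then $cb_0n\rho/K\le\mu\le n\rho$. The number of edges from $i$ to a cell of $V_a$ has mean $(1+o(1))\mu$. By (3.1), the count for any other label has mean at most $(1+o(1))\mu/(1+\eta)$.

A binomial variable $X$ satisfies the Chernoff bound
$$P(|X-\mathbb EX|\ge t)\le2\exp\{-t^2/(2\mathbb EX+t)\},\qquad t>0;$$
see [9, Theorem 2.1]. Passing to the limit gives the same bound for Poisson variables. Comparing each count with the threshold $\mu/(1+\eta/2)$, we obtain $P_{\mathcal S}(g_i\ne\bar g_i)\le2Ke^{-c_3n\rho}$ for a constant $c_3>0$.

**Step 2.** All $p_e$ and $q_e$ lie in $[b_0\rho,2\rho]$. Hence $|\log r_e|\le C(A_e+\rho)$ under either labeling, for a constant $C$. With $D_i=\sum_{j\in\mathcal S}A_{ij}$, it follows that
$$|\Lambda(g,B)-\Lambda(\bar g,B)|\le2C\sum_{i\notin\mathcal S}(D_i+n\rho)\,\mathbb I(g_i\ne\bar g_i).$$
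We have $\mathbb E_{\mathcal S}(D_i+n\rho)^2\le n\rho+4(n\rho)^2$. By the Cauchy–Schwarz inequality, the right side has mean $O(Nn\rho\,e^{-c_3n\rho/2})=o(N)$. ∎

## Appendix B. Proofs of the main results

### B.1. Proof of Proposition 1

If $\psi\equiv1$, then $\psi_{\max}=o(n)$ because $n\to\infty$. If $K_0\ge2$, then for each $i$ another community contains a node $j$ with $\psi_j\ge1$. Hence $b_0\rho\psi_i\le p_{ij}\le1$, and $\psi_{\max}\le1/(b_0\rho)=o(n)$ by (A3).

Next, $\mathbb Ew_a=nN_a/N$. The inclusion indicators of distinct nodes are negatively correlated, so
$$\operatorname{Var}w_a\le\frac nN\sum_{j\in V_a}\psi_j^2\le n\psi_{\max}.$$
By Chebyshev's inequality, $\mathcal S$ fails to be typical with probability at most $K_0\delta_N^2$. ∎

### B.2. Proof of Theorem 1

Let $\mathcal S$ be typical, and put $h=c\kappa\rho Nn$. Since $K<K_0$, the map $\tau$ of Lemma 2 misses some community $a$, and $\sum_{i\in V_a}\psi_i\ge cN$. Thus $H(g)\ge h$ for every $g\in[K]^N$.

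Lemma 1, Markov's inequality and a union bound now give
$$P_{\mathcal S}\Big(\max_{g\in[K]^N}\Lambda(g)>-\frac h2,\ \mathcal A\Big)\le K^N(M+1)^{d_K}e^{-h/4}.$$
This tends to zero because $h/N\to\infty$. Take $c_1=c\kappa/2$. ∎

### B.3. Proof of Theorem 2

Let $\mathcal S$ be typical, and write $d=d_{K_0}$.

**Step 1.** We first treat $g^*$. Its $d$ block counts $o_{ab}$ are independent binomial or Poisson variables with means $\mu_{ab}=n_{ab}B^*_{ab}\to\infty$. Since $\rho\to0$, the variables $Z_{ab}=(o_{ab}-\mu_{ab})/\sqrt{\mu_{ab}}$ converge jointly to independent standard normals.

By Taylor's formula, w.h.p. block $(a,b)$ contributes
$$Z_{ab}^2\frac{B^*_{ab}}{\xi(1-\xi)}\qquad\text{or}\qquad Z_{ab}^2\frac{B^*_{ab}}{\xi}$$
to $2\Lambda(g^*)$, according to the likelihood used. Here $\xi$ lies between $B^*_{ab}$ and $o_{ab}/n_{ab}$, so $\xi/B^*_{ab}\to1$ in probability. Therefore $2\Lambda(g^*)\to\chi^2_d$ in distribution. This completes the proof when $K_0=1$.

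**Step 2.** Let $K_0\ge2$, and let $m(g)$ be the Hamming distance from $g$ to $g^*$, minimized over permutations of the labels. The map $\tau$ of Lemma 2 is either a permutation or misses a community. In both cases $H(g)\ge c\kappa n\rho\,m(g)$.

At most $K_0!\binom NmK_0^m$ labelings have $m(g)=m$. Put $x=K_0e^{-c\kappa n\rho/2}$, which tends to zero. Lemma 1 gives
$$P_{\mathcal S}\Big(\max_{m(g)\ge1}\Lambda(g)\ge t,\ \mathcal A\Big)\le K_0!\,(M+1)^de^{-t/2}\sum_{m\ge1}\binom Nmx^m\le K_0!\,N^{2d}e^{-t/2}(e^{Nx}-1).$$
Labelings with $m(g)=0$ have $\Lambda(g)=\Lambda(g^*)\ge0$. Taking $t=\varepsilon N$ and using Step 1 proves part 1.

For part 2, take $t=0$ and $C_0=4(d+1)/(c\kappa)$. Then $x\le K_0N^{-2d-2}$, and the bound is $O(1/N)$. Hence $L_{K_0,K_0}=\Lambda(g^*)$ w.h.p., and Step 1 applies. ∎

### B.4. Proof of Theorem 3

Condition on $\mathcal S$ and $\mathcal G$. Since $e^{L_{K,K_0}}\le\sum_{g\in\mathcal G}e^{\Lambda(g)}$, Lemma 1 bounds the conditional mean of $e^{L_{K,K_0}}\mathbb I_{\mathcal A}$ by $|\mathcal G|(M+1)^{d_K}$. By Markov's inequality, the asserted bound fails with probability at most $(M+1)^{-1}+P(\mathcal A^c)\to0$. For the last assertion, take $\mathcal G=[K]^N$. ∎

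### B.5. Proof of Theorem 4

Steps 1–3 prove part 1, and Step 4 proves part 2. Condition on a typical $\mathcal S$, and construct $g\in\mathcal C(A^{\mathcal S},K)$ and $\bar g$ as before Lemma 3. Some $k_a$ is at least two. Rename the communities so that $k_1\ge2$, and put $p=B^*_{11}$.

**Step 1.** We choose a connectivity matrix. Let $\tau(k)$ be the community containing cell $k$, with $\tau(k)$ arbitrary for unused labels. Fix $0<\epsilon\le1/2$. Set $B_{kl}=B^*_{\tau(k)\tau(l)}$, except that for each cell $k$ of $V_1$ we set
$$B_{kk}=p+\epsilon p(1-p)\quad\text{(Bernoulli likelihood)},\qquad B_{kk}=p+\epsilon p\quad\text{(Poisson likelihood)}.$$
The entries of $B$ lie in $[b_0\rho,2\rho]$.

Let $E'$ be the set of pairs in $E$ that lie inside $V_1$ and have equal $\bar g$-labels. Since $\tau(\bar g_i)=g_i^*$ for all $i$, the model $(\bar g,B)$ has $r_e=1$ outside $E'$. On $E'$, we have $r_e=1+\epsilon(A_e-p)$ or $r_e=(1+\epsilon)^{A_e}\exp(-\epsilon p)$, respectively.

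The inequality $\log(1+y)\ge y-y^2$ for $|y|\le1/2$ gives $\log r_e\ge\epsilon(A_e-p)-\epsilon^2(A_e+p)$ in both cases. Hence
$$\Lambda(\bar g,B)\ge\epsilon T-\epsilon^2U,\qquad T=\sum_{e\in E'}(A_e-p),\qquad U=\sum_{e\in E}(A_e+p). \tag{B.1}$$
The variable $U$ has mean at most $2Nn\rho$ and variance at most $Nn\rho$. Thus $U\le3Nn\rho$ w.h.p.

**Step 2.** We bound $T$ from below. The pairs of $E'$ inside $\mathcal S$ form a non-random set. Their contribution has mean zero and variance at most $n^2\rho$, so it is $o_P(N\sqrt{n\rho})$.

The cells of $V_1$ have size $s$ or $s+1$, where $s=\lfloor|\mathcal S\cap V_1|/k_1\rfloor$. Fix subsets of size $s$ in two different cells of $V_1$. For $i\in V_1\setminus\mathcal S$, let $X_i'$ and $X_i''$ count the edges from $i$ to these subsets. Under $\bar g$, node $i$ joins a most-voted cell of $V_1$, so its contribution to $T$ is at least
$$Y_i=\max(X_i',X_i'')-sp-1.$$
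The $Y_i$ are independent and identically distributed, with
$$\mathbb E_{\mathcal S}Y_i=\tfrac12\mathbb E_{\mathcal S}|X_i'-X_i''|-1,\qquad \operatorname{Var}_{\mathcal S}Y_i\le\mathbb E_{\mathcal S}\{(X_i'-sp)^2+(X_i''-sp)^2\}\le2n\rho.$$

For large $N$, the variance $\sigma^2$ of $X_i'-X_i''$ satisfies $\sigma^2\ge2sp(1-p)\ge cb_0n\rho/K\to\infty$. By the central limit theorem for binomial or Poisson variables, $(X_i'-X_i'')/\sigma$ is asymptotically standard normal. Therefore $P_{\mathcal S}(|X_i'-X_i''|\ge\sigma)\ge1/4$ for large $N$, and $\mathbb E_{\mathcal S}Y_i\ge\sigma/8-1$.

Since $n=o(N)$, we have $cN/2\le|V_1\setminus\mathcal S|\le N$. Thus $\sum_iY_i$ has mean at least a positive constant times $N\sqrt{n\rho}$, and variance at most $2Nn\rho$. Chebyshev's inequality gives $T\ge c_4N\sqrt{n\rho}$ w.h.p. for a constant $c_4>0$.

**Step 3.** Neither $T$ nor $U$ depends on $\epsilon$. Take $\epsilon=c_4/(6\sqrt{n\rho})$, which tends to zero. By (B.1), w.h.p.
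$$\Lambda(\bar g,B)\ge\frac{c_4^2N}{6}-\frac{c_4^2N}{12}=\frac{c_4^2N}{12}.$$
Lemma 3 and Markov's inequality then give $L_{K,K_0}\ge\Lambda(g,B)\ge c_4^2N/24$ w.h.p.

**Step 4.** We construct an admissible vector. If $K_0=1$, take $k_1=K_1=2$. Otherwise, let $\gamma=\min_{a\ne b}\widetilde B_{aa}/\widetilde B_{ab}>1$, and choose an integer $J\ge2/c$ with $1+1/(cJ)<\gamma$.

Put $k_a=\lceil JN_a/N\rceil$ and $K_1=J+K_0$. Then $k_a\ge2$ and $\sum_ak_a\le K_1$. Moreover,
$$\frac{N/J}{1+1/(cJ)}\le\frac{N_a}{k_a}\le\frac NJ\qquad\text{for all }a.$$
Hence (3.1) holds with $1+\eta=\gamma/\{1+1/(cJ)\}$. ∎

### B.6. Proofs of Corollaries 1 and 2

*Corollary 1.* The penalty difference in (2.3) is $O(n+\log N)=o(N)$. By Theorem 4 and part 1 of Theorem 2, w.h.p. $L_{K,K_0}\ge c_2N$ and $L_{K_0,K_0}\le c_2N/2$. Both limits follow from (2.3), for this penalty and for any other whose difference is $o(N)$. ∎

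*Corollary 2, part 1.* For $K<K_0$, Theorem 1 gives $L_{K,K_0}\le-c_1\rho Nn$ w.h.p. The penalty difference is $O(N)$ and $n\rho\to\infty$, so the claim follows. For $K>K_0$,
$$K\log K-K_0\log K_0\ge\log K+K_0\log(1+1/K_0)\ge\log K+\log2.$$
By Theorem 3, w.h.p. $\widetilde\ell(K)-\widetilde\ell^*(K_0)\le-N\log2+O(\log N)\le-N/2$.

*Part 2.* Theorem 1 covers $K<K_0$. For $K>K_0$, note that $\log N=O(n\rho)=o(n)$. Theorem 3 with $\mathcal G=\mathcal C_K$ gives $L_{K,K_0}\le o(n)$ w.h.p., while the penalty difference is at least $n\log(K/K_0)$.

*Part 3.* By part 1, it suffices to show that $\widetilde\ell(K_0)-\widetilde\ell^*(K_0)=L_{K_0,K_0}\ge-N/4$ w.h.p. If $g^*\in\mathcal C_{K_0}$, then $L_{K_0,K_0}\ge0$. For the voting set, apply Lemma 3 with all $k_a=1$, the true labels on $\mathcal S$, and $B=B^*$. Then $\bar g=g^*$ and $\Lambda(\bar g,B^*)=0$, so $L_{K_0,K_0}\ge\Lambda(g,B^*)=o_P(N)$. ∎

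## References

1. Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* **37**, 1034–1054.
2. Cerqueira, A. and Baptistão, F. (2026). Normalized likelihood criteria for model selection in the stochastic block model. arXiv:2604.10205.
3. Cerqueira, A. and Leonardi, F. (2020). Estimation of the number of communities in the stochastic block model. *IEEE Trans. Inform. Theory* **66**, 6403–6412.
4. Cerqueira, A., Leonardi, F. and Matias, C. (2026). Sharp penalization for stochastic block model order estimation. arXiv:2612.10641.
5. Csiszár, I. (1998). The method of types. *IEEE Trans. Inform. Theory* **44**, 2505–2523.
6. Deng, J., Huang, D., Chang, X. and Zhang, B. (2023). Subsampling-based modified Bayesian information criterion for large-scale stochastic block models. arXiv:2304.06900. Journal version: *Electron. J. Statist.* **18** (2024), 4724–4766.
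7. Holland, P. W., Laskey, K. B. and Leinhardt, S. (1983). Stochastic blockmodels: first steps. *Social Networks* **5**, 109–137.
8. Hu, J., Qin, H., Yan, T. and Zhao, Y. (2020). Corrected Bayesian information criterion for stochastic block models. *J. Amer. Statist. Assoc.* **115**, 1771–1783.
9. Janson, S., Łuczak, T. and Ruciński, A. (2000). *Random Graphs*. Wiley.
10. Karrer, B. and Newman, M. E. J. (2011). Stochastic blockmodels and community structure in networks. *Phys. Rev. E* **83**, 016107.
11. Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. *Ann. Statist.* **43**, 215–237.
12. Rohe, K., Chatterjee, S. and Yu, B. (2011). Spectral clustering and the high-dimensional stochastic blockmodel. *Ann. Statist.* **39**, 1878–1915.
13. van Waaij, J. and Kleijn, B. J. K. (2020). Uncertainty quantification in the stochastic block model with an unknown number of classes. arXiv:2005.01362.
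14. Wang, Y. X. R. and Bickel, P. J. (2017). Likelihood-based model selection for stochastic block models. *Ann. Statist.* **45**, 500–528.
15. Zhang, A. Y. and Zhou, H. H. (2016). Minimax rates of community detection in stochastic block models. *Ann. Statist.* **44**, 2252–2280.
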